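\documentclass{amsart}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\usepackage{enumitem}

\def\uvs{\bm{s}}
\def\uvx{\bm{x}}
\def\uvy{\bm{y}}
\def\uvtheta{\bm{\theta}}
\def\given{\,|\,}
\def\bP{\bar{\mathbb{P}}}
\def\R{\mathbb{R}}
\def\oN{\overline{\mathrm{N}}}
\def\dd{\mathrm{d}}
\def\tp{^{\mathsf{T}}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\lVert#1\rVert}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title[Limit theorems for outer probability measures]{Central and local limit theorems for outer probability measures}
\author{Claude}
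\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Outer probability measures describe quantities that are partly random and partly unknown by combining integrals with suprema weighted by possibility functions. We solve the central limit problem at scale $\sqrt{n}$ for all outer probability measures on $\R^d$ with uniformly integrable squares: we give a necessary and sufficient condition for convergence and list all the limits. A regular outer probability measure has an aleatoric variance $\Sigma$ and an epistemic variance $V$, and on the real line its limit is the $L^p$ norm of a normal distribution, with $p = 1 + V/\Sigma$. The classical and possibilistic central limit theorems are the cases $p=1$ and $p=\infty$. For triangular arrays, the limits are classified by a function that records the order in which the two types of uncertainty occur. We then prove a local limit theorem in which the usual rate $n^{-d/2}$ becomes $n^{-\kappa/2}$, with $\kappa = \tr(\Sigma(\Sigma+V)^{-1})$. It yields a Bernstein-von Mises theorem for aggregated data whose likelihood is an outer probability measure, and shows that posterior credibilities are asymptotically valid whatever the balance between the two variances.
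\end{abstract}

\maketitle

\section{Formulation}
\label{sec:form}

Large-sample inference is possible because a sum of many small errors depends on only a few of their features. If the errors are random, the central limit theorem (CLT) reduces them to a variance. The local limit theorem then turns this into an approximation of the likelihood of the sum, which is what Bayes' rule requires. If the errors are fixed but unknown, they can be described by a possibility function, that is, a non-negative function with supremum $1$. \citet{HCD19} proved a CLT in this setting, with limit $x \mapsto \exp(-x^2/(2\sigma^2))$, and based an asymptotic theory of inference on it; see also \citet{HHCD25} and, in $(\max,+)$ analysis, \citet{AQV94}.

The aim stated by \citet{HCD19} is to handle both types of uncertainty in one model, by means of outer probability measures (o.p.m.s). An instrument might, for instance, have a random error whose law depends on a setting that changes between measurements in an unknown way. Neither CLT applies to a sum of such errors. Nor can the two be applied one after the other, since the sum involves $n$ suprema alternating with $n$ integrals and these operations do not commute \citep{JH18}. To the best of our knowledge, even the analogue of the normal distribution has not been identified for such sums.

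\subsection{Proposed approach}

Following \citet{JH18}, we call \emph{o.p.m.} on $\R^d$ a functional
\begin{equation}
\label{eq:opm}
\bar{P}(\varphi) = \sup_{a \in \mathcal{A}} f(a) \int \varphi(x) \, p_a(\dd x), \qquad \varphi \geq 0,
\end{equation}
where $\mathcal{A}$ is any set, $f : \mathcal{A} \to (0,1]$ has supremum $1$ and the $p_a$ are Borel probability measures. The integral is an outer integral if $\varphi$ is not measurable. The \emph{credibility} of a set $B$ is $\bar{P}(B) = \bar{P}(\bm{1}_B)$. A probability distribution corresponds to a singleton $\mathcal{A}$, and a possibility function to $p_a = \delta_a$. Other tight combinations of suprema and integrals can be put in the form \eqref{eq:opm} on bounded uniformly continuous functions, see Proposition~\ref{res:representation}.

We say that uncertain variables $\uvx_1,\dots,\uvx_n$ are \emph{independently described} by $\bar{P}_1,\dots,\bar{P}_n$ if their joint o.p.m.\ is
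\[
\bP\big(\varphi(\uvx_1,\dots,\uvx_n)\big) = \bar{P}_1\big(x_1 \mapsto \bar{P}_2(x_2 \mapsto \cdots \bar{P}_n(x_n \mapsto \varphi(x_1,\dots,x_n))\cdots)\big).
\]
This is the product used for filtering by \citet[Theorem~2.3]{HB18}. It allows each unknown setting $a_i$ to depend on the past, and it reduces to the usual product for probability distributions and for possibility functions. With $\uvs_n = \uvx_1 + \dots + \uvx_n$ and with the \emph{transition operators} $T_i\varphi(x) = \bar{P}_i(\varphi(x + \cdot))$, it holds that
\[
\bP\big(\varphi(x + \uvs_n)\big) = T_1 \cdots T_n \varphi(x).
\]

An o.p.m.\ $\bar{Q}$ is \emph{tight} if $\bar{Q}(|x| > R) \to 0$ as $R \to \infty$. A sequence $(\bm{z}_n)$ \emph{converges weakly} to $\bar{Q}$ if $\bar{Q}$ is tight and $\bP(\varphi(\bm{z}_n)) \to \bar{Q}(\varphi)$ for all bounded Lipschitz $\varphi \geq 0$. Limits that agree on these functions are identified.

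\begin{example}
\label{ex:coin}
A coin shows $\pm 1$ with probabilities $(1 \pm a)/2$. Its bias $a \in [-1,1]$ can change at each toss and is described by $f(a) = \exp(-a^2/(2v))$. Corollary~\ref{res:Lp} below gives
\[
\lim_{n \to \infty} \bP(\uvs_n > t\sqrt{n}) = \mathbb{P}(Z > t)^{1/(1+v)},
\]
with $Z$ standard normal. The lack of knowledge about the bias thus raises the limiting probabilities to a power.
\end{example}

\subsection{Sublinear expectations and controlled walks}

When $f$ is identically $1$, the functional \eqref{eq:opm} is a sublinear expectation. If the $p_a$ are also centred, the CLT of \citet{Peng08} applies and the limit is the $G$-normal distribution. Means ranging over a set are treated by \citet{CE20}, and convex expectations by \citet{BK22}, under scalings that differ from ours. Weights $f(a) < 1$, which also appear in decision theory \citep{CF09}, change the problem: a bias of order $n^{-1/2}$ in every term now has a credibility of order $1$, so that it competes with the random fluctuations.

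Our proof of convergence uses the smoothing argument of \citet{Krylov18}. General results on monotone schemes \citep{BS91,BK22} suggest another route to that part of the article. They do not address the classification of the limits or the local behaviour.

The closest local result is that of \citet{AZ16}. For controlled martingales, they bound from above and below, up to constants, the largest probability of ending in a fixed ball. In their model an anomalous exponent comes from controlling the variance, whereas here it comes from the weighted uncertainty about the mean. We borrow their idea of treating a self-similar function as an approximate solution of the recursion. In our model the exponent is explicit and we obtain convergence.

\subsection{Structure and contributions}

The two variances of an o.p.m.\ are defined in Section~\ref{sec:variances}. The main results are as follows, and all proofs are given in the appendix.
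\begin{enumerate}[label=\arabic*), wide, nosep]
\item Theorem~\ref{thm:CLT} gives a necessary and sufficient condition for the convergence of $\uvs_n/\sqrt{n}$ in $\R^d$ and classifies the limits.
\item Theorem~\ref{thm:array} is a Lindeberg-type theorem on the real line. Its limits form an infinite-dimensional family of normal o.p.m.s, which contains the $L^p$ norms.
\item Theorem~\ref{thm:LLT} extends the local limit theorem of \citet{Stone65} to o.p.m.s, with a dimension that is no longer an integer.
\item Theorems~\ref{thm:BvM} and~\ref{thm:Wilks} are versions of the Bernstein-von Mises (BvM) and Wilks theorems for a likelihood that involves both types of uncertainty.
\end{enumerate}

\subsection{Notations}

Recurring notations are listed in Table~\ref{tbl:notations}. The letter $H$ denotes a symmetric $d \times d$ matrix, $\norm{\cdot}$ is the supremum norm, and $C$ is a constant whose value can change between occurrences.

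\begin{table}[h]
\caption{Recurring notations}
\label{tbl:notations}
\renewcommand\arraystretch{1.2}
\begin{tabular}{r | l | c}
Notation & Description & Equation \\
\hline
$G$, $g$ & Moment function and its rescaled limit & \eqref{eq:G}, \eqref{eq:g} \\
$\Sigma$, $V$, $\Gamma$ & Aleatoric, epistemic and total variances & \eqref{eq:expansion} \\
$E_{\tau,\rho}$ & Gaussian $L^{1/\rho}$ norm as a transition operator & \eqref{eq:E} \\
$\oN[\tau,r]$ & Normal o.p.m.\ with variance $\tau$ and profile $r$ & \eqref{eq:stieltjes} \\
$\kappa$ & Aleatoric dimension & \eqref{eq:LLT}
\end{tabular}
\end{table}

\section{The two variances of an o.p.m.}
\label{sec:variances}

\paragraph{Moments.}
Suppose that $\bar{P}(|x|^2) < \infty$ and write $m_a = \int x \, p_a(\dd x)$ and $M_a = \int xx\tp p_a(\dd x)$. Since $\bar{P}$ is not additive, the first two moments have to be considered jointly. We do so through the convex function
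\begin{equation}
\label{eq:G}
G(\lambda,H) = \sup_{a \in \mathcal{A}} f(a)\Big( 1 + \lambda\tp m_a + \tfrac12 \tr(H M_a) \Big), \qquad \lambda \in \R^d,
\end{equation}
which we call the \emph{moment function}.

\paragraph{Regular o.p.m.s.}
We formulate the following assumptions:
\begin{enumerate}[label=A.\arabic*, nosep, series=assump]
\item \label{it:UI} $\bar{P}(|x|^2 \bm{1}_{|x| > R}) \to 0$ as $R \to \infty$.
\item \label{it:mode} There is a probability measure $p_*$ such that $p_a \to p_*$ weakly as $f(a) \to 1$.
\item \label{it:V} There is a symmetric matrix $V$ such that $G(\lambda,0) = 1 + \frac12 \lambda\tp V \lambda + o(|\lambda|^2)$ as $\lambda \to 0$.
\end{enumerate}

\begin{defn}
An o.p.m.\ satisfying \ref{it:UI}-\ref{it:V} is \emph{regular}. Its \emph{aleatoric variance} $\Sigma$ is the covariance matrix of $p_*$, its \emph{epistemic variance} is $V$, and its \emph{total variance} is $\Gamma = \Sigma + V$.
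\end{defn}

\begin{prop}
\label{res:regular}
If $\bar{P}$ is regular then $p_*$ is centred, $V$ is positive semi-definite and
\begin{equation}
\label{eq:expansion}
G(\lambda,H) = 1 + \tfrac12 \tr(\Sigma H) + \tfrac12 \lambda\tp V \lambda + o(|\lambda|^2 + |H|).
\end{equation}
\end{prop}

A centred probability distribution with finite variance is regular with $V = 0$, and a regular possibility function has $\Sigma = 0$.

\paragraph{Smooth models.}
The local theorem requires two more assumptions:
\begin{enumerate}[resume*=assump]
\item \label{it:rate} $\bar{P}(|x|^{d+2}) < \infty$ and the remainder in \eqref{eq:expansion} is $O((|\lambda|^2 + |H|)^{1+\gamma})$ for some $\gamma \in (0,1/2]$.
\item \label{it:nonLattice} $p_*$ is non-lattice: its characteristic function has modulus less than $1$ except at the origin.
\end{enumerate}
Assumption~\ref{it:nonLattice} implies that $\Sigma$ is invertible. The other assumptions hold in smooth parametric models, as follows.

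\begin{prop}
\label{res:smooth}
Let $\mathcal{A} \subseteq \R^l$ be a neighbourhood of $0$, suppose that $f(a) \to 1$ implies $a \to 0$, and let $\bar{P}(|x|^{d+2}) < \infty$. Suppose that, as $a \to 0$, it holds that $p_a \to p_0$ weakly and
\[
f(a) = 1 - \tfrac12 a\tp J a + O(|a|^3), \qquad m_a = Ba + O(|a|^2), \qquad M_a = M_0 + O(|a|),
\]
with $J$ positive definite. Then \ref{it:UI}-\ref{it:rate} hold with $\Sigma = M_0$ and $V = BJ^{-1}B\tp$.
\end{prop}

\citet{HCD19} define the expected value of a possibility function as its mode and its variance as the inverse curvature at the mode. In these terms, $\Sigma$ is the expected value of the conditional variance and $V$ is the variance of the conditional mean, so that $\Gamma = \Sigma + V$ is a law of total variance.

\section{Limit theorems for sums of uncertain variables}
\label{sec:limits}

\subsection{CLT}
\label{sec:CLT}

The first result does not require regularity.

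\begin{thm}
\label{thm:CLT}
Let $\uvx_1,\uvx_2,\dots$ be independently described by one o.p.m.\ on $\R^d$ that satisfies \ref{it:UI}.
\begin{enumerate}[label=(\roman*), nosep]
\item The sequence $\uvs_n/\sqrt{n}$ converges weakly if and only if the limit
\begin{equation}
\label{eq:g}
g(\lambda,H) = \lim_{n \to \infty} n\big( G(\lambda/\sqrt{n}, H/n) - 1 \big)
\end{equation}
exists and is finite for all $(\lambda,H)$.
\item Two o.p.m.s for which this holds give the same weak limit if and only if they have the same function $g$.
\item The functions $g$ that occur are exactly those of the form
\begin{equation}
\label{eq:classification}
g(\lambda,H) = \frac12 \sup_{(\beta,M) \in K} \Big( \tr(MH) + (\beta\tp\lambda)_+^2 \Big),
\end{equation}
with $K$ a non-empty bounded set of pairs made of a vector and a positive semi-definite matrix.
\end{enumerate}
\end{thm}

Peng's $G$-normal distributions are the limits for which $\beta = 0$ throughout $K$. For a regular o.p.m., it holds that $g(\lambda,H) = \frac12\tr(\Sigma H) + \frac12 \lambda\tp V\lambda$, so that the limit depends on $\Sigma$ and $V$ only. Its one-dimensional marginals are explicit. For $\tau > 0$ and $\rho \in [0,1]$, define
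\begin{equation}
\label{eq:E}
E_{\tau,\rho}\varphi(x) =
\begin{dcases}
\big( \mathbb{E}\big( \varphi(x + \sqrt{\rho\tau}\, Z)^{1/\rho} \big) \big)^{\rho} & \text{if } \rho > 0, \\
\sup_{z \in \R} \varphi(x+z) \exp\big(-z^2/(2\tau)\big) & \text{if } \rho = 0.
\end{dcases}
\end{equation}

\begin{cor}
\label{res:Lp}
Let $\uvx_1,\uvx_2,\dots$ be independently described by a regular o.p.m., let $b \in \R^d$ be such that $\tau = b\tp\Gamma b > 0$ and set $\rho = b\tp\Sigma b/\tau$. Then $b\tp\uvs_n/\sqrt{n}$ converges weakly to $\varphi \mapsto E_{\tau,\rho}\varphi(0)$. If $\rho > 0$ then, for every Borel set $B \subseteq \R$ whose boundary has Lebesgue measure zero,
\[
\lim_{n\to\infty} \bP\big( b\tp\uvs_n/\sqrt{n} \in B \big) = \mathbb{P}\big( \sqrt{\rho\tau}\, Z \in B \big)^{\rho}.
\]
\end{cor}

Probability and possibility are therefore the end points $p = 1$ and $p = \infty$ of a scale of $L^p$ norms, and every point of this scale is a limit of sums.

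\begin{remark}
Formally, the limit evolves according to
\[
\partial_t u = \tfrac12 \tr(\Sigma \nabla^2 u) + \nabla u\tp V \nabla u/(2u).
\]
When $d = 1$, the function $u^{1/\rho}$ then solves a heat equation. This is the Hopf-Cole transformation familiar in stochastic control \citep{FS06}. The proofs do not rely on this equation.
\end{remark}

\subsection{Triangular arrays and normal o.p.m.s}
\label{sec:arrays}

When the terms are not identically described, their order matters. For each $n$, let $\uvx_{n,1},\dots,\uvx_{n,k_n}$ be independently described by o.p.m.s $\bar{P}_{n,i}$ on $\R$ with $\bar{P}_{n,i}(x^2) < \infty$ and moment functions $G_{n,i}$. We assume that there are numbers $\Sigma_{n,i}, V_{n,i} \geq 0$, with sum $\Gamma_{n,i}$, such that:
\begin{enumerate}[label=B.\arabic*, nosep]
\item \label{it:Lindeberg} $\sum_i \bar{P}_{n,i}(|x|^2 \wedge |x|^3) \to 0$.
\item \label{it:arrayMoments} $\sum_i \sup_{|\lambda|,|H| \leq R} \big| G_{n,i}(\lambda,H) - 1 - \frac12\Sigma_{n,i}H - \frac12 V_{n,i}\lambda^2 \big| \to 0$ for every $R$.
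\item \label{it:small} $\max_i \Gamma_{n,i} \to 0$ and $\tau_n = \sum_i \Gamma_{n,i}$ is bounded.
\end{enumerate}
For centred random variables, these are the assumptions of Lindeberg's theorem. By Proposition~\ref{res:regular}, they also hold for weighted sums of variables described by finitely many regular o.p.m.s, taken in any order, if the weights tend uniformly to $0$ and have bounded sums of squares.

Split $[0,\tau_n)$ into consecutive intervals of lengths $\Gamma_{n,1},\Gamma_{n,2},\dots$ and let the \emph{profile} $r_n$ be equal to $\Sigma_{n,i}/\Gamma_{n,i}$ on the $i$-th interval. Profiles are extended by $0$ and are identified when they agree almost everywhere.

\begin{thm}
\label{thm:array}
There is a family of pairwise distinct tight o.p.m.s $\oN[\tau,r]$, indexed by $\tau \geq 0$ and measurable $r : [0,\tau) \to [0,1]$, with the following properties.
\begin{enumerate}[label=(\roman*), nosep]
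\item Under \ref{it:Lindeberg}-\ref{it:small}, the sum $\sum_i \uvx_{n,i}$ converges weakly if and only if, for some $(\tau,r)$, it holds that $\tau_n \to \tau$ and $\int_0^t r_n \to \int_0^t r$ for all $t \geq 0$. The limit is then $\oN[\tau,r]$, and every member of the family arises in this way.
\item If $r$ takes the values $\rho_1,\dots,\rho_k$ on consecutive intervals of lengths $\delta_1,\dots,\delta_k$ that partition $[0,\tau)$, then $\oN[\tau,r](\varphi) = E_{\delta_1,\rho_1} \cdots E_{\delta_k,\rho_k}\varphi(0)$.
\item With $\phi_s(x) = \exp(-x^2/(2s))$ and $s > 0$, it holds that
\begin{equation}
\label{eq:stieltjes}
\oN[\tau,r]\big(\phi_s(x + \cdot)\big) = \phi_{s+\tau}(x) \exp\bigg( -\frac12 \int_0^{\tau} \frac{r(t)}{s + \tau - t} \dd t \bigg).
\end{equation}
\end{enumerate}
\end{thm}

The normal objects already in use have the simplest profiles. The normal distribution is $r = 1$ and the normal possibility function is $r = 0$. A profile equal to $0$ and then $1$ gives a normal distribution whose mean is described by a normal possibility function. A profile equal to $1$ and then $0$ gives the o.p.m.\ of a Gaussian random fuzzy number \citep{Denoeux22}. The nested norms in (ii) have the same form as Parisi's recursion for spin glasses \citep{Panchenko13}, with exponents in $[1,\infty]$.

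\subsection{Local limit theorem}
\label{sec:LLT}

Weak convergence gives no rate for the credibility of a bounded window, which is the quantity that enters a likelihood.

\begin{thm}
\label{thm:LLT}
Let $\uvx_1,\uvx_2,\dots$ be independently described by an o.p.m.\ on $\R^d$ satisfying \ref{it:UI}-\ref{it:nonLattice}, and let $\kappa = \tr(\Sigma\Gamma^{-1})$. For every continuous compactly supported $\varphi \geq 0$ that is not identically zero, there is $\Lambda(\varphi) \in (0,\infty)$ such that
\begin{equation}
\label{eq:LLT}
\sup_{x \in \R^d} \Big( 1 + \frac{|x|}{\sqrt{n}} \Big)^{d+1} \bigg| n^{\kappa/2}\, \bP\big(\varphi(x + \uvs_n)\big) - \Lambda(\varphi) \exp\Big( -\frac{x\tp\Gamma^{-1}x}{2n} \Big) \bigg| \longrightarrow 0.
\end{equation}
\end{thm}

We call $\kappa \in (0,d]$ the \emph{aleatoric dimension}; it equals $d$ if and only if $V = 0$. By \eqref{eq:LLT}, the functional $\Lambda$ is monotone, sublinear and translation invariant. It plays the role that the Lebesgue measure has in Stone's theorem. The shape of the limit depends on the total variance alone, and the division of $\Gamma$ into its two parts is seen in the rate.

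\section{Asymptotic analysis with an o.p.m.\ as likelihood}
\label{sec:inference}

Consider measurements $F(\theta) + \uvx_i$, $i = 1,\dots,n$, where $F$ maps $\Theta \subseteq \R^l$ to $\R^d$ and the errors $\uvx_i$ are as in Theorem~\ref{thm:LLT}. Only their total is recorded, up to an error whose density or possibility function $\varphi$ is continuous and compactly supported. Given the recorded value $y$ and a prior possibility function $f_{\uvtheta}$, the likelihood and the posterior possibility function are
\[
L_n(\theta;y) = \bP\big( \varphi(y - nF(\theta) - \uvs_n) \big), \qquad
f_{\uvtheta}(\theta \given y) = \frac{L_n(\theta;y) f_{\uvtheta}(\theta)}{\sup_{\theta' \in \Theta} L_n(\theta';y) f_{\uvtheta}(\theta')}.
\]
We add one assumption about the true parameter $\theta_0$:
\begin{enumerate}[resume*=assump]
\item \label{it:model} The point $\theta_0$ is interior to $\Theta$, the prior is continuous and positive at $\theta_0$, the map $F$ has an injective derivative $D$ at $\theta_0$, and $\inf_{|\theta - \theta_0| \geq \epsilon} |F(\theta) - F(\theta_0)| > 0$ for all $\epsilon > 0$.
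\end{enumerate}

\subsection{Bayesian inference}

Define $\mathcal{I} = D\tp\Gamma^{-1}D$, $z = (y - nF(\theta_0))/\sqrt{n}$ and $\Delta_n = \mathcal{I}^{-1}D\tp\Gamma^{-1}z$.

\begin{thm}[Bernstein-von Mises]
\label{thm:BvM}
Under \ref{it:UI}-\ref{it:model}, with $\psi = \sqrt{n}(\theta - \theta_0)$, it holds for every $R$ that
\[
\sup_{|z| \leq R}\, \sup_{\theta \in \Theta} \Big| f_{\uvtheta}(\theta \given y) - \exp\Big( -\frac12 (\psi - \Delta_n)\tp \mathcal{I} (\psi - \Delta_n) \Big) \Big| \longrightarrow 0.
\]
\end{thm}

Although the likelihood consists of $2n$ nested operations, the posterior is asymptotically that of a Gaussian model with variance $\Sigma + V$.

\subsection{Frequentist-type guarantees}

Let $c \in \R^l$ be non-zero and consider the posterior credibility of the true value of $c\tp\theta$, that is
\[
\Pi_n(y) = \sup\{ f_{\uvtheta}(\theta \given y) : c\tp\theta = c\tp\theta_0 \}.
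\]
Let $\uvy_n = nF(\theta_0) + \uvs_n + \bm{e}_n$, where $\bm{e}_n$ is any function of $\uvx_1,\dots,\uvx_n$ with values in the support of $\varphi$.

\begin{thm}
\label{thm:Wilks}
Under \ref{it:UI}-\ref{it:model}, let $b = \Gamma^{-1}D\mathcal{I}^{-1}c$ and $\rho = b\tp\Sigma b/(b\tp\Gamma b)$. Then, for every $\alpha \in (0,1)$,
\[
\lim_{n \to \infty} \bP\big( \Pi_n(\uvy_n) \leq \alpha \big) = \mathbb{P}\big( \rho Z^2 \geq -2\log\alpha \big)^{\rho} \leq \alpha.
\]
\end{thm}

For $\rho = 1$, this is the chi-squared limit of Wilks. As $\rho \to 0$ the limit tends to $\alpha$, which corresponds to a chi-squared possibility function as defined by \citet{HCD19}. Rejecting when the posterior credibility is at most $\alpha$ is thus asymptotically valid at level $\alpha$ for every $\rho$, and no larger threshold has this property.

\section{Conclusion}

Sums of variables that are both random and unknown have a limit theory of their own. In the regular case it is governed by two variances. Their sum fixes the shape of the likelihood and of the posterior, while their ratio fixes the exponent of the limiting norm and the local rate.

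Three restrictions remain. The classification for arrays is one-dimensional, the local theorem requires a non-lattice random part, and the results of Section~\ref{sec:inference} condition on the total of the measurements and not on the full sample.

\appendix

\section{Additional results and proofs for Sections~\ref{sec:variances}, \ref{sec:CLT} and~\ref{sec:arrays}}

\subsection{Basic properties}

We fix a smooth function $\chi : \R^d \to [0,1]$ equal to $0$ for $|x| \leq 1$ and to $1$ for $|x| \geq 2$, and write $\chi_R = \chi(\cdot/R)$. We denote by $\zeta_{\epsilon}$ a standard mollifier supported in the ball of radius $\epsilon$, and by $\mathrm{BUC}_+$ the set of bounded uniformly continuous non-negative functions.

Any product $T$ of transition operators is monotone, positively homogeneous and countably subadditive. It commutes with translations and fixes constants. Hence $|Tu - Tv| \leq T|u-v|$ for bounded $u,v \geq 0$, so that $T$ is a contraction for $\norm{\cdot}$ and does not increase moduli of continuity. Applying Fubini's theorem to each $p_a$, one factor at a time, gives
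\begin{equation}
\label{eq:Jensen}
T(v * \zeta_{\epsilon}) \leq (Tv) * \zeta_{\epsilon}, \qquad v \in \mathrm{BUC}_+.
\end{equation}
If $u > 0$ is twice differentiable and $\mathrm{Rem}_x u(z)$ is the remainder in its second-order Taylor expansion at $x$, then for a single transition operator
\begin{equation}
\label{eq:Taylor}
\bigg| Tu(x) - u(x)\, G\bigg( \frac{\nabla u(x)}{u(x)}, \frac{\nabla^2 u(x)}{u(x)} \bigg) \bigg| \leq \bar{P}\big( |\mathrm{Rem}_x u| \big).
\end{equation}
Moreover, $|\mathrm{Rem}_x u(z)| \leq C \norm{u}_{C^3} (|z|^2 \wedge |z|^3)$.

\begin{prop}
\label{res:representation}
Let $\bar{Q}$ be a monotone, positively homogeneous and subadditive functional on $\mathrm{BUC}_+$ with $\bar{Q}(1) = 1$ and $\bar{Q}(\chi_R) \to 0$ as $R \to \infty$. For each $\varphi_0 \in \mathrm{BUC}_+$ there is a sub-probability measure $q$ such that $q(\varphi) \leq \bar{Q}(\varphi)$ on $\mathrm{BUC}_+$, with equality at $\varphi_0$. In particular, $\bar{Q}$ agrees on $\mathrm{BUC}_+$ with a tight o.p.m.
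\end{prop}

\begin{proof}
The map $\varphi \mapsto \bar{Q}(\varphi_+)$ is sublinear on the space of bounded uniformly continuous functions. By the Hahn-Banach theorem, it dominates a linear form $\ell$ with $\ell(\varphi_0) = \bar{Q}(\varphi_0)$. This form is positive because $\ell(\varphi) \leq 0$ for $\varphi \leq 0$. By the Riesz theorem, it is given by a measure $q$ on compactly supported functions. Since $|\ell(\varphi\chi_R)| \leq \norm{\varphi}\bar{Q}(\chi_R) \to 0$, it is given by $q$ on the whole space. Writing each non-zero $q$ as its mass times a probability measure yields \eqref{eq:opm}.
\end{proof}

\subsection{A comparison result}

Let $\mathcal{U}_R$ be the set of $C^3$ functions $u \geq 1/R$ with $\norm{u}_{C^3} \leq R$. For a function $g(\lambda,H)$, write $\mathcal{L}_g u = u\, g(\nabla u/u, \nabla^2 u/u)$.

\begin{defn}
An array $(T_{n,i})_{i \leq k_n}$ of transition operators is \emph{admissible with characteristic} $(g^t)_{t \geq 0}$ if there are numbers $\delta_{n,i} \geq 0$, with partial sums $t_{n,i} = \sum_{j \leq i}\delta_{n,j}$, and functions $g_{n,i}$ vanishing at the origin such that:
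\begin{enumerate}[label=(\alph*), nosep]
\item $\max_i \delta_{n,i} \to 0$ and $\sup_n \sum_i \delta_{n,i} < \infty$;
\item for each $R$ there is $C_R$ such that every $g_{n,i}$ is $C_R\delta_{n,i}$-Lipschitz on the ball of radius $R$;
\item for each $R$, the errors $e_{n,i}(R) = \sup_{u \in \mathcal{U}_R}\norm{T_{n,i}u - u - \mathcal{L}_{g_{n,i}}u}$ satisfy $\sum_i e_{n,i}(R) \to 0$;
\item for each $t \geq 0$, it holds that $\sum_{i : t_{n,i} < t} g_{n,i} \to g^t$ point-wise.
\end{enumerate}
\end{defn}

We denote by $T_n^{s,t}$ the ordered product of the $T_{n,i}$ with $s \leq t_{n,i} < t$.

\begin{prop}
\label{res:comparison}
The following holds for an admissible array.
\begin{enumerate}[label=(\roman*), nosep]
\item For each $R$ there are $C$ and $h_0 > 0$ such that, if $0 < t - s \leq h_0$,
\[
\limsup_{n \to \infty} \sup_{u \in \mathcal{U}_R} \norm{T_n^{s,t}u - u - \mathcal{L}_{g^t - g^s}u} \leq C(t-s)^{4/3}.
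\]
\item There is a tight o.p.m.\ $\bar{Q}$, depending only on the characteristic, such that $T_n^{0,\infty}\varphi(x) \to \bar{Q}(\varphi(x+\cdot))$. The convergence is uniform in $x$ and in functions $\varphi \geq 0$ with a given bound and a given Lipschitz constant.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $h = t - s \leq 1$. We drop the index $n$ and number the factors of $T_n^{s,t}$ from $1$ to $k$. For large $n$, their weights satisfy $\sum_i \delta_i \leq 2h$. By (b), the function $\mathcal{L}_{g_i}u$ is bounded by $C\delta_i$ and is $C\delta_i$-Lipschitz. Hence $v_i = (\mathcal{L}_{g_i}u) * \zeta_{h^{1/3}}$ satisfies
\[
\norm{v_i - \mathcal{L}_{g_i}u} \leq C\delta_i h^{1/3}, \qquad \norm{v_i}_{C^3} \leq C\delta_i h^{-2/3}.
\]
The functions $u_j = u + \sum_{i > j} v_i$ are within $Ch^{1/3}$ of $u$ in $C^3$, so they belong to $\mathcal{U}_{2R}$ if $h$ is small enough. Using (b) again,
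\[
\norm{T_j u_j - u_{j-1}} \leq e_j(2R) + \norm{\mathcal{L}_{g_j}u_j - v_j} \leq e_j(2R) + C\delta_j h^{1/3}.
\]
As the $T_j$ are contractions, it follows that $\norm{T_1 \cdots T_k u - u_0} \leq o(1) + Ch^{4/3}$. Finally, $u_0$ is within $o(1) + Ch^{4/3}$ of $u + \mathcal{L}_{g^t - g^s}u$, because (b) makes the convergence in (d) locally uniform.

(ii) Consider a second admissible array with the same characteristic, marked by a tilde. Fix $\eta \in (0,1)$ and $h > 0$. Cut row $n$ of the first array and row $n'$ of the second into the blocks
\[
Q_j = T_n^{(j-1)h,jh}, \qquad \tilde{Q}_j = \tilde{T}_{n'}^{(j-1)h,jh}, \qquad j = 1,\dots,k,
\]
where $k \leq C/h$ is large enough to exhaust all rows. By homogeneity, it is enough to consider a $1$-Lipschitz $\varphi$ with values in $[0,1]$. Set $w_j = Q_{j+1}\cdots Q_k(\varphi + \eta)$ and $u_j = w_j * \zeta_{\eta}$. Each $w_j$ is $1$-Lipschitz with values in $[\eta,2]$. Hence $\norm{u_j - w_j} \leq \eta$, and $u_j \in \mathcal{U}_R$ for some $R$ depending only on $\eta$. By \eqref{eq:Jensen}, it holds that $Q_j u_j \leq u_{j-1}$, so that
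\[
\tilde{Q}_j u_j \leq u_{j-1} + \epsilon_j, \qquad \epsilon_j = \sup_{u \in \mathcal{U}_R}\norm{Q_j u - \tilde{Q}_j u}.
\]
Since $\varphi \leq u_k$, iterating this inequality yields
\[
\tilde{Q}_1 \cdots \tilde{Q}_k \varphi \leq u_0 + \sum_j \epsilon_j \leq Q_1 \cdots Q_k \varphi + 2\eta + \sum_j \epsilon_j.
\]
By (i), the upper limit of $\sum_j\epsilon_j$ as $n,n' \to \infty$ is at most $C_{\eta}h^{1/3}$ for small $h$. We exchange the two arrays and let $h \to 0$ and then $\eta \to 0$. This shows that $\norm{T_n^{0,\infty}\varphi - \tilde{T}_{n'}^{0,\infty}\varphi} \to 0$ uniformly in $\varphi$.

Taking the two arrays equal shows that the limit $\bar{Q}$ exists, and the general case shows that it depends only on the characteristic. It extends by density to a monotone sublinear functional on $\mathrm{BUC}_+$. For $u = \eta + \chi_{R'}$ with $R' \geq 1$, (b) and (c) give $\sum_i\norm{T_{n,i}u - u} \leq C_{\eta}/R' + o(1)$. Hence $\bar{Q}(\chi_{R'}) \leq \eta + C_{\eta}/R'$ for every $\eta$, and Proposition~\ref{res:representation} applies.
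\end{proof}

\subsection{Proofs of the results}

\begin{proof}[Proof of Proposition~\ref{res:regular}]
By \ref{it:UI}, $|x|^2$ is uniformly integrable under the $p_a$ with $f(a) \geq 1/2$. Hence $m_a$ and $M_a$ converge to the corresponding moments $m_*$ and $M_*$ of $p_*$ as $f(a) \to 1$. It follows that $G(\lambda,0) \geq 1 + \lambda\tp m_*$. With \ref{it:V}, this forces $m_* = 0$, so that $M_* = \Sigma$ and $V$ is positive semi-definite.

Let $\epsilon^2 = |\lambda|^2 + |H|$. The quantity maximised in \eqref{eq:G} is $f(a) + O(\epsilon)$ uniformly in $a$. The suprema defining $G(\lambda,H)$ and $G(\lambda,0)$ can therefore both be restricted to $f(a) \geq 1 - C\epsilon$. On this set, $f(a)\tr(HM_a) = \tr(H\Sigma) + o(\epsilon^2)$, which proves \eqref{eq:expansion}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{res:smooth}]
Assumptions~\ref{it:UI} and~\ref{it:mode} are immediate. With $\epsilon$ as above and small, the supremum in \eqref{eq:G} can be restricted to a small neighbourhood of $0$. There, the maximised quantity is at most $1 - |a|^2/C + C\epsilon|a| + C\epsilon^2$, whereas it is at least $1 - C\epsilon^2$ at $a = 0$. We can thus assume that $|a| \leq C\epsilon$, in which case it equals
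\[
1 - \tfrac12 a\tp Ja + \lambda\tp Ba + \tfrac12\tr(HM_0) + O(\epsilon^3).
\]
Maximising in $a$ gives the result with $\gamma = 1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CLT}]
Let $g_n$ be the convex function whose limit is taken in \eqref{eq:g}; it vanishes at the origin.

\emph{Sufficiency.} If $g_n \to g$ point-wise with $g$ finite, then by convexity the $g_n$ are uniformly Lipschitz on each ball. Let $T_{n,i}$, $i \leq n$, be the transition operator of $\uvx_i/\sqrt{n}$, and take $\delta_{n,i} = 1/n$ and $g_{n,i} = g_n/n$. By \eqref{eq:Taylor} and \ref{it:UI},
\[
\sum_i e_{n,i}(R) \leq C_R\, \bar{P}\big( |x|^2 (1 \wedge |x|/\sqrt{n}) \big) \longrightarrow 0.
\]
The array is admissible with $g^t = (t \wedge 1)g$. Proposition~\ref{res:comparison} gives convergence to a limit that depends only on $g$.

\emph{Necessity.} Suppose that $\uvs_n/\sqrt{n}$ converges weakly to $\bar{Q}$. We first show that
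\begin{equation}
\label{eq:meanBound}
f(a)|m_a| \leq C\sqrt{1 - f(a)}, \qquad a \in \mathcal{A}.
\end{equation}
This is clear when $f(a) < 1/2$, as $\bar{P}(|x|) < \infty$. If it fails, there are $a_j$ with $f(a_j) \geq 1/2$ and $|m_{a_j}|^2 > j^2(1 - f(a_j))$. The $p_{a_j}$ have bounded second moments, so $n_j = \lceil j/|m_{a_j}|^2 \rceil$ satisfies
\[
n_j \to \infty, \qquad n_j(1 - f(a_j)) \to 0, \qquad n_j|m_{a_j}|^2 \to \infty.
\]
Choosing $a_j$ in each of the $n_j$ suprema and using Chebyshev's inequality gives
\[
\bP\big(\chi_R(\uvs_{n_j}/\sqrt{n_j})\big) \geq f(a_j)^{n_j}(1 - o(1)) \longrightarrow 1
\]
for every $R$. This contradicts the tightness of $\bar{Q}$ and proves \eqref{eq:meanBound}.

It follows that
\[
g_n(\lambda,H) \leq \sup_{t \geq 0}\big(-t^2 + C|\lambda| t\big) + C|H| \leq C(|\lambda|^2 + |H|).
\]
By convexity, $g_n(\lambda,H) \geq -g_n(-\lambda,-H)$. The $g_n$ are thus locally uniformly bounded, hence relatively compact for locally uniform convergence. Let $g$ be the limit of a subsequence, along which the above array is admissible. Given $(\lambda,H)$, choose a smooth $u \geq 1/2$, constant outside a ball, with $u(0) = 1$, $\nabla u(0) = \lambda$ and $\nabla^2 u(0) = H$. For $t \in (0,1)$ and $k = \lceil nt \rceil - 1$, it holds that
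\[
T_n^{0,t}u(0) = \bP\big(u(\uvs_k/\sqrt{n})\big) \longrightarrow \bar{Q}\big(u(\sqrt{t}\,\cdot)\big),
\]
because $u(\sqrt{k/n}\,\cdot) \to u(\sqrt{t}\,\cdot)$ uniformly. Proposition~\ref{res:comparison}(i) then gives
\[
g(\lambda,H) = \lim_{t \to 0} \frac{\bar{Q}(u(\sqrt{t}\,\cdot)) - 1}{t}.
\]
All subsequential limits therefore coincide and are determined by $\bar{Q}$. This proves (i) and (ii).

\emph{Classification.} The limit $g$ is convex, non-decreasing in $H$ and zero at the origin. The identity $g_n(\lambda/k,H/k^2) = k^{-2}g_{k^2n}(\lambda,H)$ shows that $g(t\lambda,t^2H) = t^2 g(\lambda,H)$ for rational $t > 0$, and hence for all $t > 0$.

Let $-c + b\tp\lambda + \frac12\tr(MH)$ be an affine minorant of $g$. Then $c \geq 0$, and $M$ is positive semi-definite by monotonicity. By homogeneity, $-t^2c + t\,b\tp\lambda + \frac12\tr(MH)$ is a minorant for every $t > 0$; in particular, $b = 0$ if $c = 0$. Maximising in $t$ shows that $\frac12\tr(MH) + \frac12(\beta\tp\lambda)_+^2$ lies between the original minorant and $g$, where $\beta = b/\sqrt{2c}$ if $c > 0$ and $\beta = 0$ otherwise. Since $g$ is the supremum of its affine minorants, \eqref{eq:classification} follows. The set $K$ is bounded because $g$ is locally bounded.

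Conversely, given $K$, take $a = (t,\beta,M) \in [0,\infty) \times K$, $f(a) = e^{-t^2/2}$ and $p_a = \mathrm{N}(t\beta,M)$. Then $\bar{P}(|x|^3) < \infty$ and
\[
G(\epsilon\lambda,\epsilon^2H) = \sup_a e^{-t^2/2}\Big( 1 + \epsilon t\,\beta\tp\lambda + \tfrac12\epsilon^2\big(\tr(MH) + t^2\beta\tp H\beta\big) \Big).
\]
For small $\epsilon$, comparison with $t = 0$ restricts the supremum to $t \leq C\epsilon$. It then equals $1 + \epsilon^2 g(\lambda,H) + O(\epsilon^3)$, with $g$ as in \eqref{eq:classification}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:array}]
Take $\delta_{n,i} = \Gamma_{n,i}$ and $g_{n,i} = \frac12(\Sigma_{n,i}H + V_{n,i}\lambda^2)$. If $(\tau_n,r_n)$ converges to $(\tau,r)$ in the sense of (i), then \eqref{eq:Taylor} and \ref{it:Lindeberg}-\ref{it:small} show that the array is admissible with characteristic
\begin{equation}
\label{eq:characteristic}
g^t(\lambda,H) = \frac12\int_0^{t \wedge \tau} \big( r(s)H + (1 - r(s))\lambda^2 \big) \dd s.
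\end{equation}
Every pair $(\tau,r)$ arises in this way. Indeed, split $[0,\tau)$ into $n$ equal intervals $I$. For each of them, take a normal distribution with variance $\int_I r$ followed by a normal possibility function with variance $\int_I (1-r)$, where zero variance means a point mass. We call this the \emph{Gaussian array}. It satisfies \ref{it:Lindeberg}-\ref{it:small} and its profiles converge to $r$. We define $\oN[\tau,r]$ as the limit that Proposition~\ref{res:comparison} associates with \eqref{eq:characteristic}, which proves the sufficiency in (i).

A Gaussian computation gives
\[
E_{\delta,\rho}\phi_s = \Big(\frac{s}{s+\delta}\Big)^{\rho/2}\phi_{s+\delta} = \exp\bigg( -\frac12\int_s^{s+\delta}\frac{\rho}{w}\,\dd w \bigg)\phi_{s+\delta}.
\]
Applying this to the factors of the Gaussian array, starting from the last one, gives \eqref{eq:stieltjes} for its $n$-th row with $r_n$ in place of $r$. Letting $n \to \infty$ proves (iii).

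The dependence of \eqref{eq:stieltjes} on $x$ determines $\tau$. Its expansion as $s \to \infty$ determines the moments of the compactly supported measure $r(t)\,\dd t$, and hence $r$. The $\oN[\tau,r]$ are therefore distinct. The functions $t \mapsto \int_0^t r_n$ are non-decreasing and $1$-Lipschitz, so every subsequence of $(\tau_n,r_n)$ has a convergent subsequence. If the sums converge weakly, all the subsequential limits give the same o.p.m.\ and must coincide. This proves the necessity in (i).

For (ii), note that $E_{\delta,\rho}$ is a transition operator on $\mathrm{BUC}_+$ by Proposition~\ref{res:representation}, and that $E_{\delta,\rho}E_{\delta',\rho} = E_{\delta+\delta',\rho}$. For fixed $\rho$, expanding $u^{1/\rho}$ if $\rho > 0$, or $\log u$ if $\rho = 0$, gives
\[
E_{\delta,\rho}u = u + \frac{\delta}{2}\Big( \rho u'' + (1-\rho)\frac{(u')^2}{u} \Big) + O(\delta^{3/2})
\]
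uniformly on $\mathcal{U}_R$. The array made of $n$ copies of $E_{\delta_j/n,\rho_j}$ for $j = 1,\dots,k$ in turn is thus admissible with characteristic \eqref{eq:characteristic}. Its row product equals $E_{\delta_1,\rho_1}\cdots E_{\delta_k,\rho_k}$ for every $n$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{res:Lp}]
The variables $b\tp\uvx_i$ are independently described by a regular o.p.m.\ on $\R$ with variances $b\tp\Sigma b$ and $b\tp Vb$. Theorem~\ref{thm:array} applies to $b\tp\uvx_i/\sqrt{n}$ with the constant profile $\rho$. For the last claim, take Lipschitz functions increasing to the indicator of the interior of $B$ and decreasing to that of its closure, and use dominated convergence in \eqref{eq:E}.
\end{proof}

\section{Additional results and proofs for Section~\ref{sec:LLT}}

Throughout this appendix, \ref{it:UI}-\ref{it:nonLattice} hold and $T$ is the transition operator of $\bar{P}$. We write $\omega_u$ for the modulus of continuity of $u$ and $B(v,\eta)$ for an open ball. The theorem of \citet{Stone65} implies that, for a centred non-lattice law $p_*$ with finite variance, $m^{d/2}p_*^{*m}(I)$ has a positive limit for every cube $I$. We only use the following consequence:
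\begin{equation}
\label{eq:Stone}
\text{every open ball has positive $p_*^{*m}$-measure for all large $m$.}
\end{equation}

\subsection{Regularity}

The next result replaces Fourier analysis. Its proof combines a coupling of Ornstein-Mineka type \citep{Lindvall92} with a concave barrier in the manner of \citet{IL90}.

\begin{prop}
\label{res:smoothing}
For each $\eta \in (0,1/100)$ there are $m \geq 1$ and $C_{\eta}$ such that, for all $u \in \mathrm{BUC}_+$, $k \geq 1$ and $x,z \in \R^d$,
\[
|T^{mk}u(x+z) - T^{mk}u(x)| \leq \omega_u(2\eta) + C_{\eta}\norm{u}\,(1+|z|)^{1/2}k^{-1/4}.
\]
\end{prop}

\begin{proof}
\emph{A barrier.} With $e = z/|z|$, the Hessian of $|z|^{1/2}$ is $\frac12|z|^{-3/2}(I - \frac32ee\tp)$. If $|w - e| \leq 2\eta$, its quadratic form at $w$ is at most $-\frac15|z|^{-3/2}$. By Taylor's formula there is $R_1 \geq 2$ such that, for these $w$ and for $|z| > R_1$,
\[
|z+w|^{1/2} + |z-w|^{1/2} - 2|z|^{1/2} \leq -\tfrac18|z|^{-3/2}.
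\]
Let $K_1 = 1 + (2R_1+1)^{1/2}$. Define $\Psi(z) = 0$ if $|z| \leq 2\eta$ and $\Psi(z) = K_1 + |z|^{1/2}$ otherwise. For $|z| > 2\eta$, set $v(z) = z$ if $|z| \leq R_1$ and $v(z) = z/|z|$ otherwise, so that $2\eta < |v(z)| \leq R_1$. Whenever $|w - v(z)| \leq 2\eta$, it holds that
\begin{equation}
\label{eq:barrier}
\Psi(z+w) + \Psi(z-w) - 2\Psi(z) \leq -\tfrac18(1+|z|)^{-3/2}.
\end{equation}
This has just been shown for $|z| > R_1$. For $|z| \leq R_1$, it follows from $\Psi(z-w) = 0$, $\Psi(z+w) \leq 2K_1 - 1$ and $\Psi(z) \geq K_1$.

\emph{Dominated measures.} Cover $\{|v| \leq R_1\}$ by finitely many balls $B(v_j,\eta/2)$ and let $h_j(x) = (1 - 2|x - v_j|/\eta)_+$. By \eqref{eq:Stone}, we can choose $m$ such that $p_*^{*m}(h_j) > 0$ for all $j$. If $u \in \mathrm{BUC}_+$ is bounded by $1$ and $Tu(x) = 1$, then any maximising sequence has $f(a) \to 1$, and \ref{it:mode} shows that $u(x + \cdot) = 1$ on the support of $p_*$. By induction, $T^mu(0) = 1$ implies $p_*^{*m}(u) = 1$. There is therefore $c > 0$ such that $T^m(1 - h_j)(0) \leq 1 - 2c$ for all $j$.

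Call a measure $q$ \emph{dominated} if $q(u) \leq T^mu(0)$ for all $u \in \mathrm{BUC}_+$. If such a measure has mass at least $1 - c$, then $q(h_j) = q(1) - q(1 - h_j) \geq c$. Consequently, $q(B(v,\eta)) \geq c$ for all $|v| \leq R_1$.

\emph{A coupling.} We claim that, for each dominated $q$ and each $|z| > 2\eta$, there is a measure $\pi$ on $\R^d \times \R^d$ with both marginals equal to $q$ such that
\begin{equation}
\label{eq:coupling}
\int \Psi(z + y - y')\,\pi(\dd y,\dd y') \leq \Psi(z) - \tfrac{c}{8}(1+|z|)^{-3/2}.
\end{equation}
If the mass of $q$ is less than $1-c$, the diagonal coupling suffices since $\Psi(z) \geq 1$. Otherwise, let $q_0$ and $q_1$ be the normalised restrictions of $q$ to the disjoint balls $B(0,\eta)$ and $B(v(z),\eta)$. Let $\pi$ be $c(q_0 \otimes q_1 + q_1 \otimes q_0)$ plus the diagonal coupling of the non-negative measure $q - cq_0 - cq_1$. Then \eqref{eq:coupling} follows from \eqref{eq:barrier}.

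\emph{Iteration.} Let $\norm{u} \leq 1$, $u_k = T^{mk}u$, $A \geq 1$ and $c' = c/24$. We show by induction on $k \geq 0$ that, for all $x$ and $z$,
\begin{equation}
\label{eq:induction}
u_k(x+z) - u_k(x) \leq \omega_u(2\eta) + A^{-1/2}\Psi(z) + (1 - c'kA^{-2})_+.
\end{equation}
This is clear if $k = 0$, if $|z| \leq 2\eta$ or if $|z| \geq A$. Assume it for $k$ and let $2\eta < |z| < A$. Proposition~\ref{res:representation} applies to $v \mapsto T^mv(0)$, since $\bP(|\uvs_m|) \leq m\bar{P}(|x|)$. It provides a dominated $q$ with $u_{k+1}(x+z) = q(u_k(x+z+\cdot))$, while $u_{k+1}(x) \geq q(u_k(x+\cdot))$. With $\pi$ as in \eqref{eq:coupling},
\begin{align*}
u_{k+1}(x+z) - u_{k+1}(x) & \leq \int \big( u_k(x+z+y) - u_k(x+y') \big)\,\pi(\dd y,\dd y') \\
& \leq \omega_u(2\eta) + (1 - c'kA^{-2})_+ + A^{-1/2}\big( \Psi(z) - c'A^{-3/2} \big),
\end{align*}
which gives \eqref{eq:induction} for $k+1$. If $c'k \geq 1$, the result follows by taking $A = \sqrt{c'k}$ and exchanging $x$ and $x+z$. If $c'k < 1$, it is trivial for $C_{\eta}$ large enough.
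\end{proof}

\subsection{Proof of Theorem~\ref{thm:LLT}}

Define $\phi(y) = \exp(-\frac12y\tp\Gamma^{-1}y)$ and
\[
\Phi_n(x) = n^{-\kappa/2}\phi(x/\sqrt{n}), \qquad W_{\nu}(y) = (1+|y|)^{-\nu}, \qquad \norm{v}_{n,\nu} = \sup_{x} \frac{n^{\kappa/2}|v(x)|}{W_{\nu}(x/\sqrt{n})}.
\]
The exponent $\nu = d+2$ will be used for bounds and $\nu = d+1$ for convergence. With $u_n = T^n\varphi$, we have to prove that $\norm{u_n - \Lambda\Phi_n}_{n,d+1} \to 0$ for some $\Lambda \in (0,\infty)$.

\medskip
\emph{Step 1: $\Phi_n$ is an approximate solution.} We show that
\begin{equation}
\label{eq:step1}
\norm{T\Phi_n - \Phi_{n+1}}_{n+1,d+2} \leq Cn^{-1-\gamma}.
\end{equation}
First, it holds that
\[
|\mathrm{Rem}_y\phi(z)| \leq C(|z|^3 + |z|^{d+2})W_{d+2}(y).
\]
Indeed, if $|z| \leq (1+|y|)/2$, the third derivatives of $\phi$ are $O(W_{d+2}(y))$ between $y$ and $y+z$. Otherwise, $\phi(y+z) \leq 1 \leq (2|z|)^{d+2}W_{d+2}(y)$ and the Taylor polynomial is $O(|z|^3W_{d+2}(y))$.

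Second, the bound on the remainder in \ref{it:rate} extends to all $(\lambda,H)$, since $G$ has at most linear growth. Finally, $\nabla\phi/\phi = \lambda_y$ and $\nabla^2\phi/\phi = \lambda_y\lambda_y\tp - \Gamma^{-1}$ with $\lambda_y = -\Gamma^{-1}y$, and
\[
\tr\big(\Sigma(\lambda_y\lambda_y\tp - \Gamma^{-1})\big) + \lambda_y\tp V\lambda_y = y\tp\Gamma^{-1}y - \kappa.
\]
Inserting these facts in \eqref{eq:Taylor} gives
\[
n^{\kappa/2}\,T\Phi_n(\sqrt{n}\,y) = \phi(y)\Big( 1 + \frac{y\tp\Gamma^{-1}y - \kappa}{2n} \Big) + O\big(n^{-1-\gamma}W_{d+2}(y)\big).
\]
The function $n^{\kappa/2}\Phi_{n+1}(\sqrt{n}\,y) = (1+1/n)^{-\kappa/2}\phi(y/\sqrt{1+1/n})$ has the same expansion, which proves \eqref{eq:step1}.

\medskip
\emph{Step 2: stability.} We show that, for $\nu \in \{d+1,d+2\}$, $N \geq n \geq 1$ and bounded $u,v \geq 0$,
\begin{align}
\norm{T^{N-n}u - T^{N-n}v}_{N,\nu} & \leq C\norm{u-v}_{n,\nu}, \label{eq:stability} \\
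\norm{T^{N-n}\Phi_n - \Phi_N}_{N,\nu} & \leq Cn^{-\gamma}. \label{eq:tracking}
\end{align}
We use the inequality
\begin{equation}
\label{eq:convolution}
\sum_{j \in \mathbb{Z}^d} W_{\nu}(j)W_{\nu}(y - \sigma j) \leq CW_{\nu}(y), \qquad \sigma \in (0,1].
\end{equation}
To check it, note that the terms with $|\sigma j| \leq (1+|y|)/2$ have $W_{\nu}(y - \sigma j) \leq 2^{\nu}W_{\nu}(y)$. The other terms have $W_{\nu}(j) \leq (2\sigma)^{\nu}W_{\nu}(y)$, and $\sum_j W_{\nu}(y - \sigma j) \leq C\sigma^{-d}$.

Fix $N$ and let $b_n = \norm{T^{N-n}\Phi_n}_{N,\nu}$. Considering the lattice point nearest to $x/\sqrt{n}$ shows that
\[
|u - v|(x) \leq C\norm{u-v}_{n,\nu}\sum_{j \in \mathbb{Z}^d} W_{\nu}(j)\,\Phi_n(x - \sqrt{n}\,j).
\]
We apply $T^{N-n}$ and use countable subadditivity, translation invariance and \eqref{eq:convolution} with $\sigma = \sqrt{n/N}$. This gives \eqref{eq:stability} with the constant $Cb_n$. Using this bound at time $n+1$ together with \eqref{eq:step1}, we find that
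\[
b_n \leq b_{n+1}(1 + Cn^{-1-\gamma}), \qquad n < N.
\]
Since $b_N = \sup \phi/W_{\nu}$ does not depend on $N$, the $b_n$ are bounded uniformly in $n$ and $N$. This proves \eqref{eq:stability}. Summing the errors \eqref{eq:step1} from $n$ to $N-1$ then proves \eqref{eq:tracking}.

\medskip
\emph{Step 3: equicontinuity.} As $\varphi$ has compact support and $\bar{P}(|x|^{d+2}) < \infty$, Markov's inequality gives $\norm{u_1}_{1,d+2} < \infty$ and $\norm{u_1(\cdot+z) - u_1}_{1,d+2} \leq C\omega_{\varphi}(|z|)$ for $|z| \leq 1$. By \eqref{eq:stability}, the functions $U_n(y) = n^{\kappa/2}u_n(\sqrt{n}\,y)$ are bounded by $CW_{d+2}$, and $\omega_{u_n}(2\eta) \leq Cn^{-\kappa/2}\omega_{\varphi}(2\eta)$ for $\eta < 1/100$. We apply Proposition~\ref{res:smoothing} to $u_{n-mk}$ with $k = \lfloor n/(2m) \rfloor$. For $n \geq 2m$, this yields
\begin{equation}
\label{eq:equicontinuity}
|U_n(y) - U_n(y')| \leq C\omega_{\varphi}(2\eta) + C_{\eta}\big( n^{-1/2} + |y - y'| \big)^{1/2},
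\end{equation}
where $C$ does not depend on $\eta$.

\medskip
\emph{Step 4: convergence.} Fix $\epsilon > 0$; the constants $C$ below do not depend on it. Let $\tilde{U}_n = (1 - \chi_R)(U_n * \zeta_h)$. We choose $R$ large, then $\eta$ small in \eqref{eq:equicontinuity}, and then $h \leq 1$ small, so that $|U_n - \tilde{U}_n| \leq \epsilon W_{d+1}$ for all large $n$. The $\tilde{U}_n$ are uniformly Lipschitz, bounded by $CW_{d+2}$ and supported in $\{|y| \leq 2R\}$. Let $v_n(x) = n^{-\kappa/2}\tilde{U}_n(x/\sqrt{n})$. For an integer $L \geq 1$, set $k = Ln$ and $N = n + k$. By \eqref{eq:stability}, for large $n$,
\begin{equation}
\label{eq:first}
\norm{u_N - T^kv_n}_{N,d+1} \leq C\epsilon.
\end{equation}

Let $T_{\circ}$ be the transition operator of the o.p.m.\ with $f(a) = e^{-|a|^2/2}$ and $p_a = \mathrm{N}(V^{1/2}a,\Sigma)$, $a \in \R^d$. By Proposition~\ref{res:smooth}, it satisfies \ref{it:UI}-\ref{it:rate} with the same $\Sigma$ and $V$, so Steps~1 and~2 apply to it. For fixed $L$, the uniformity in Proposition~\ref{res:comparison}(ii), applied to the functions $\tilde{U}_n(\sqrt{L}\,\cdot)$, gives $N^{\kappa/2}\norm{T^kv_n - T_{\circ}^kv_n} \to 0$. Both terms are bounded for $\norm{\cdot}_{N,d+2}$ by \eqref{eq:stability}. Hence, as $n \to \infty$,
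\begin{equation}
\label{eq:second}
\norm{T^kv_n - T_{\circ}^kv_n}_{N,d+1} \longrightarrow 0.
\end{equation}

The operator $T_{\circ}$ has an exact symmetry. With $e_{\lambda}(x) = \exp(\lambda\tp x)$, completing the square in the integral and then in the supremum gives
\[
T_{\circ}(e_{\lambda}v)(x) = \exp\big( \lambda\tp x + \tfrac12\lambda\tp\Gamma\lambda \big)\, T_{\circ}v(x + \Gamma\lambda).
\]
Iterating this identity $k$ times and evaluating at the origin, we obtain
\[
T_{\circ}^kv_n(x) = \phi(x/\sqrt{k})\; T_{\circ}^k(e_{\lambda}v_n)(0), \qquad \lambda = \Gamma^{-1}x/k.
\]
Write $x = \sqrt{N}\,y$. On the support of $v_n$, it holds that $|\log e_{\lambda}| \leq 4R|\Gamma^{-1}y|/\sqrt{L}$. By monotonicity and homogeneity,
\[
N^{\kappa/2}\,T_{\circ}^kv_n(\sqrt{N}\,y) = c_n\,\phi(y)^{1+1/L}e^{\vartheta}, \qquad |\vartheta| \leq 4R|\Gamma^{-1}y|/\sqrt{L},
\]
where $c_n = N^{\kappa/2}T_{\circ}^kv_n(0)$ is at most $C$ by \eqref{eq:stability}. Since $\phi$ has Gaussian decay, we can choose $L$ so large that, for all $n$,
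\begin{equation}
\label{eq:third}
\norm{T_{\circ}^kv_n - c_n\Phi_N}_{N,d+1} \leq \epsilon.
\end{equation}

We fix this $L$ and then one large $n$ with $n^{-\gamma} \leq \epsilon$. Equations \eqref{eq:first}-\eqref{eq:third} give $\norm{u_N - c_n\Phi_N}_{N,d+1} \leq C\epsilon$. By \eqref{eq:stability} and \eqref{eq:tracking}, this bound persists:
\[
\norm{u_{N'} - c_n\Phi_{N'}}_{N',d+1} \leq C\epsilon, \qquad N' \geq N.
\]
As $\epsilon$ is arbitrary, the sequence $U_{N'}(0)$ is Cauchy. Its limit $\Lambda$ satisfies $|\Lambda - c_n| \leq C\epsilon$, and therefore $\norm{u_{N'} - \Lambda\Phi_{N'}}_{N',d+1} \to 0$.

\medskip
\emph{Step 5: positivity.} Let $v(x) = \Phi_n(x)(1 - \chi_R(x/\sqrt{n}))$. By \eqref{eq:stability} and \eqref{eq:tracking}, we can fix $n$ and $R$ so large that $N^{\kappa/2}T^{N-n}v(0) \geq 1/2$ for all $N \geq n$. By \ref{it:mode}, it holds that $u_m(x) \geq p_*^{*m}(\varphi(x+\cdot))$. By \eqref{eq:Stone} and a finite covering, this continuous lower bound is positive on the compact support of $v$ for some $m$. Hence $u_m \geq cv$ for some $c > 0$, and $u_{m+N-n}(0) \geq cN^{-\kappa/2}/2$ for all $N \geq n$. It follows that $\Lambda \geq c/2$. \qed

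\section{Proofs of the results in Section~\ref{sec:inference}}

\begin{proof}[Proof of Theorem~\ref{thm:BvM}]
We keep the notation $\phi(x) = \exp(-\frac12x\tp\Gamma^{-1}x)$ and apply Theorem~\ref{thm:LLT} to $x \mapsto \varphi(-x)$, with constant $\Lambda > 0$. Uniformly in $\theta$ and $y$,
\[
\Lambda^{-1}n^{\kappa/2}L_n(\theta;y) = \phi\big( z - \sqrt{n}(F(\theta) - F(\theta_0)) \big) + o(1).
\]
Let $|z| \leq R$. For $|\psi| \leq K$, it holds uniformly that $\sqrt{n}(F(\theta) - F(\theta_0)) = D\psi + o(1)$ and $f_{\uvtheta}(\theta) = f_{\uvtheta}(\theta_0) + o(1)$. By \ref{it:model}, there is $c_0 > 0$ such that $|F(\theta) - F(\theta_0)| \geq c_0(|\theta - \theta_0| \wedge 1)$ on $\Theta$. For $|\psi| > K$, both the right-hand side above and $\phi(z - D\psi)$ are thus arbitrarily small when $K$ and $n$ are large. Hence, uniformly in $\theta \in \Theta$ and $|z| \leq R$,
\begin{align*}
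\Lambda^{-1}n^{\kappa/2}L_n(\theta;y)f_{\uvtheta}(\theta) & = f_{\uvtheta}(\theta_0)\,\phi(z - D\psi) + o(1) \\
& = f_{\uvtheta}(\theta_0)\,\phi(z - D\Delta_n)\, e^{-\frac12(\psi - \Delta_n)\tp\mathcal{I}(\psi - \Delta_n)} + o(1).
\end{align*}
The factor in front of the exponential does not depend on $\theta$ and is bounded away from $0$. Since $\Delta_n$ is bounded, the point $\psi = \Delta_n$ corresponds to an element of $\Theta$ for large $n$. Dividing by the supremum over $\Theta$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Wilks}]
The minimum of $(\psi - \Delta_n)\tp\mathcal{I}(\psi - \Delta_n)$ under the constraint $c\tp\psi = 0$ is
\[
\frac{(c\tp\Delta_n)^2}{c\tp\mathcal{I}^{-1}c} = \frac{(b\tp z)^2}{b\tp\Gamma b},
\]
and the minimiser is bounded when $z$ is. Since $\bm{e}_n$ is bounded, Theorem~\ref{thm:BvM} gives
\[
\Pi_n(\uvy_n) = \bm{w}_n + o(1), \qquad \bm{w}_n = \exp\bigg( -\frac{(b\tp\uvs_n)^2}{2n\,b\tp\Gamma b} \bigg),
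\]
uniformly on the event $|\uvs_n| \leq R\sqrt{n}$. Let $\epsilon_{n,R}$ be the credibility of the complement of this event. By Theorem~\ref{thm:CLT}, $\limsup_n \epsilon_{n,R}$ tends to $0$ as $R \to \infty$. For $0 < \alpha' < \alpha < \alpha'' < 1$ and large $n$, subadditivity gives
\[
\bP(\bm{w}_n \leq \alpha') - \epsilon_{n,R} \leq \bP\big(\Pi_n(\uvy_n) \leq \alpha\big) \leq \bP(\bm{w}_n \leq \alpha'') + \epsilon_{n,R}.
\]
As $\Sigma$ is invertible and $b \neq 0$, it holds that $\rho > 0$. Corollary~\ref{res:Lp} then gives $\bP(\bm{w}_n \leq \alpha) \to \mathbb{P}(\rho Z^2 \geq -2\log\alpha)^{\rho}$ for every $\alpha \in (0,1)$. This limit is continuous in $\alpha$, which proves the convergence. The final inequality follows from $\mathbb{P}(Z^2 \geq t) \leq e^{-t/2}$.
\end{proof}

\end{document}
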